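# Optimal calibration of density-weighted goodness-of-fit tests in many dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit statistics of van Hameren weight the data with the inverse square root of the hypothesized density. It is determined how accurately their null distribution, in the limit of an infinite sample, can be fixed by $k$ numbers that depend continuously on this density. For his example, based on the diaphony, in a fixed dimension $d\ge2$, the smallest worst-case error over positive densities is $[(c_d+o(1))(\log k)^{-2(d-1)}]^k$, with $c_d$ explicit. The first $k$ moments miss this optimum by an exponential factor. For $d=1$ the error is only exponentially small, and for fixed $k$ it has the exact order $(1+\pi^4/45)^{-(k+1)d/2}$. Furthermore, for $0<\eta<1$, a kernel between $\eta$ times the original one and the original one is constructed for which the error is $\eta^{k^2/2+o(k^2)}$. No kernel within these bounds does better.

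## 1 Introduction

A goodness-of-fit (GOF) statistic can only be used together with its test-distribution (TD), the distribution it has when the data follow the hypothesized probability density function (PDF). In more than one dimension the TD usually depends on the PDF. Van Hameren [1] weakened this dependence by weighting the data in a quadratic discrepancy with the inverse square root of the PDF. The PDF can then move each eigenvalue of the asymptotic TD only within a fixed interval. For an example based on the diaphony, he plotted the TD for randomly chosen eigenvalues. He concluded that the expectation value and the variance practically determine it once the dimension $d$ exceeds one, and he proposed a rescaling formula based on these two numbers.

We ask how far this kind of calibration can be taken. Let $\varepsilon_k$ be the smallest worst-case absolute error in the asymptotic $p$-values that can be achieved from the first $k$ moments of the TD. Let $\delta_k$ be the same error for the best choice of $k$ continuous functionals of the PDF. For the diaphony with fixed $d\ge2$, we will see that, as $k\to\infty$,

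$$
\varepsilon_k^{1/k}\sim\frac1{2L^2},\qquad
\delta_k^{1/k}\sim\frac{\varpi^2}{16L^2},\qquad
L=\frac{(2\log k)^{d-1}}{(d-1)!},
\tag{1}
$$

where $\varpi=2\int_0^1(1-x^4)^{-1/2}dx=2.622\ldots$ is the lemniscate constant. For $d=1$ both errors decay only exponentially, and $\varepsilon_k^{1/k}\to4-\sqrt{15}$ (Theorem 3).

We will also see that $\varepsilon_2<10^{-3}$ for all $d\ge2$. For large $d$, the rescaling formula can be improved by a factor of 49, but no two continuous functionals improve it by more than a constant factor (Theorem 2). A much larger gain for large $k$ comes from rounding the weights in the statistic. Rounding is optimal to leading order in the exponent, for every continuous kernel whose successive eigenvalues have a ratio tending to one (Theorem 1).

The closest earlier results are those of [1, 2]. They give a Gaussian limit for $d\to\infty$, with a skewness of order $(0.539\ldots)^d$ for the diaphony. The two-moment error found here has order $(0.177\ldots)^d$. Moment approximations of weighted sums of $\chi^2$-variables are classical [3, 4], and error bounds for the three-cumulant fit are given in [5]. Finitely many cumulants identify a sum with finitely many terms [6, 7], whereas the sums below are infinite. Sharp rates of recovery from moments have recently been obtained for Gaussian location mixtures [8].

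Khmaladze [9] removes the dependence on the PDF altogether, by applying a further PDF-dependent rotation to the test functions. That gives a different class of statistics. Our lower bounds concern the class of [1], in which the kernel is fixed. All our statements concern the limit of infinite sample size.

## 2 The structure of the calibration problem

### 2.1 The asymptotic test-distribution

Let $c$ be a continuous, real, symmetric, positive semi-definite kernel (the two-point function) on $\Omega=[0,1]^d$. Let $C$ be its integral operator on $L^2(\Omega)$, with positive eigenvalues $a_1\ge a_2\ge\cdots$ and orthonormal eigenfunctions $u_j$. We scale $c$ so that $a_1\le1$. All PDFs are assumed to be positive almost everywhere. For data $\omega_1,\ldots,\omega_N$ and a PDF $P$, the statistic of [1] is

$$
T_N=N\sum_j a_j\Big(\frac1N\sum_{i=1}^N\frac{u_j(\omega_i)}{\sqrt{P(\omega_i)}}-\langle u_j,\sqrt P\rangle\Big)^2 .
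$$

Under the hypothesis, the central limit theorem in $\ell^2$ shows that $T_N$ converges in distribution to $\sum_j\lambda_jZ_j^2$. The $Z_j$ are independent standard normal variables, and the $\lambda_j$ are the eigenvalues of

$$
A_{jl}=a_j\delta_{jl}-\sqrt{a_ja_l}\,\langle u_j,\sqrt P\rangle\langle u_l,\sqrt P\rangle .
$$

Since the perturbation has rank one, $a_j\ge\lambda_j\ge a_{j+1}$. We work with $X=\frac12\sum_j\lambda_jZ_j^2$, and denote its distribution function by $H_P$ and its characteristic function by $\phi_P$.

Let $\nu_P$ be the probability measure on $[0,1]$ that puts mass $\langle u_j,\sqrt P\rangle^2$ at $a_j$ for each $j$, and any remaining mass at $0$. For a finite signed measure $v$ on $[0,1]$, write

$$
F_v(z)=\int\frac{v(dx)}{1-zx}.
$$

The determinant formula for a rank-one perturbation, used in this context in [10, 2], gives $\det(1-zA)=\det(1-zC)F_{\nu_P}(z)$. Hence

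$$
\phi_P(t)=\phi(t)\,F_{\nu_P}(it)^{-1/2},\qquad \phi(t)=\prod_j(1-ita_j)^{-1/2}.
\tag{2}
$$

The roots are principal, since $\operatorname{Re}F_{\nu_P}(it)>0$. We put $W=|\phi|$.

### 2.2 Summaries and their errors

A *summary of size $k$* is a map $S$ from the PDFs to $\mathbb R^k$ that is continuous in the $L^1$-norm. Without continuity, one real number could encode the whole PDF. The *error* of $S$ is the infimum of $\sup_P\|H_P-\Psi(S(P))\|_\infty$ over all rules $\Psi$ that assign a function to each value of $S$. The midpoint of the upper and lower envelopes of the possible $H_P$ is an optimal rule, so

$$
\operatorname{err}(S)=\tfrac12\sup\{\|H_{P_1}-H_{P_2}\|_\infty:\ S(P_1)=S(P_2)\}.
\tag{3}
$$

We define $\delta_k$ as the infimum of (3) over all summaries of size $k$, and $\varepsilon_k$ as the error of the first $k$ moments of $H_P$.

By (2), these moments agree for $P_1$ and $P_2$ exactly when $v=\nu_{P_1}-\nu_{P_2}$ satisfies $F_v(z)=O(z^{k+1})$ at $0$. This means that $v$ annihilates the polynomials of degree at most $k$. For bounded $f$, the integral $\int f\,d\nu_P=\langle\sqrt P,f(C)\sqrt P\rangle$ is continuous in $P$. So the moments form a summary, and $\delta_k\le\varepsilon_k$.

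### 2.3 Reduction to a linear problem

Fix two PDFs, and put $v=\nu_{P_1}-\nu_{P_2}$ and $\Delta=\|H_{P_1}-H_{P_2}\|_\infty$. The measure $v$ has mass zero and total variation at most 2. With $F_l=F_{\nu_{P_l}}(it)$, we have

$$
\phi_{P_1}(t)-\phi_{P_2}(t)=-\frac{\phi(t)F_v(it)}{\sqrt{F_1}\sqrt{F_2}\,(\sqrt{F_1}+\sqrt{F_2})}.
\tag{4}
$$

Every probability measure $\nu$ on $[0,1]$ satisfies $(1+t^2)^{-1/2}\le|F_\nu(it)|\le1$. The first inequality holds because

$$
\operatorname{Re}\frac{1-it}{1-itx}=\frac{1+t^2x}{1+t^2x^2}\ge1 .
$$

Using (4) for the lower bound, and differentiating $F^{-1/2}$ along the segment from $F_1$ to $F_2$ for the upper bound, we find

$$
\tfrac12W(t)|F_v(it)|\le|\phi_{P_1}(t)-\phi_{P_2}(t)|\le\tfrac12(1+t^2)^{3/4}W(t)|F_v(it)| .
\tag{5}
$$

The Fourier transform of $H_{P_1}-H_{P_2}$ is $i(\phi_{P_1}-\phi_{P_2})/t$, so

$$
\Delta\le\frac1{4\pi}\int_{\mathbb R}(1+t^2)^{3/4}W(t)|F_v(it)|\,\frac{dt}{|t|}.
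\tag{6}
$$

From now on, $K$ denotes an absolute constant that may change from line to line. Since $v$ has mass zero, $|F_v(it)|\le2|t|$. Using this for $|t|\le e^{-k^2}$, we get, for every $k\ge1$,

$$
\Delta\le Ke^{-k^2}+Kk^2\sup_t\,(1+t^2)W(t)|F_v(it)| .
\tag{7}
$$

Suppose that $k$ moments agree, and let $q$ be a monic polynomial of degree $k+1$ with real zeros. The quotient $(q(1/z)-q(x))/(1-zx)$ is a polynomial of degree $k$ in $x$. Therefore

$$
q(1/z)F_v(z)=\int\frac{q(x)}{1-zx}\,v(dx).
$$

Since $|q(1/(it))|\ge|t|^{-k-1}$, (3) and (6) give

$$
\varepsilon_k\le\frac1{4\pi}\,\sup_{x\in\operatorname{spec}C}|q(x)|\int_{\mathbb R}|t|^k(1+t^2)^{3/4}W(t)\,dt .
\tag{8}
$$

For a bound in the other direction, notice that $\mathbb E e^{X/2}\le e^{\operatorname{tr}C/2}$, so that $1-H_P(x)\le e^{(\operatorname{tr}C-x)/2}$. Split the integral $\int_0^\infty|H_{P_1}-H_{P_2}|\,dx$ at $x=\operatorname{tr}C+2\log(1/\Delta)$. This integral bounds the Fourier transform, so (5) gives

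$$
W(t)|F_v(it)|\le2|t|\,\Delta\,\big(\operatorname{tr}C+2+2\log(1/\Delta)\big).
\tag{9}
$$

## 3 Construction of densities with the same summary

For a lower bound it is not enough to choose interlacing eigenvalues, because $\sqrt P$ has to be positive. We therefore construct the PDFs themselves.

Take finitely or infinitely many distinct positive eigenvalues $b_j$ of $C$, with normalized eigenfunctions $e_j$. Choose the signs such that $\alpha_j=\langle e_j,1\rangle\ge0$, and choose numbers $\tau_j>0$ with

$$
\sum_j\tau_j\|e_j\|_\infty\le\tfrac13 .
\tag{10}
$$

For a real measure $v$ with masses $v_j$ at the points $b_j$, put $\|v\|_*=\sup_j|v_j|/\tau_j^2$. If $v$ has mass zero and $\|v\|_*\le1$, define

$$
\sqrt{P_v}=\gamma\Big[1+\sum_j\Big(\sqrt{\alpha_j^2+\tau_j^2+v_j}-\alpha_j\Big)e_j\Big],\qquad
\gamma^{-2}=1+\sum_j\tau_j^2 .
$$

The coefficient of $e_j$ in the sum lies in $[0,\sqrt2\,\tau_j]$. So the sum converges uniformly and is at most $\sqrt2/3$ in modulus. The squared norm of the bracket is $1+\sum_j(\tau_j^2+v_j)=\gamma^{-2}$. Since $\|e_j\|_\infty\ge1$, we have $9/10\le\gamma^2\le1$. Thus $P_v$ is a PDF with values in $[1/4,4]$, it depends continuously on $v$, and

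$$
\nu_{P_v}-\nu_{P_{-v}}=2\gamma^2v .
\tag{11}
$$

Now let $\mathcal V$ be a $(k+1)$-dimensional space of measures of mass zero with finite norm $\|\cdot\|_*$. We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [11]. For every summary $S$ of size $k$, it provides a $v$ on the unit sphere of $\mathcal V$ with $S(P_v)=S(P_{-v})$. Hence

$$
\delta_k\ge\tfrac12\inf\{\Delta_v:\ v\in\mathcal V,\ \|v\|_*=1\},\qquad
\Delta_v=\|H_{P_v}-H_{P_{-v}}\|_\infty .
\tag{12}
$$

Suppose that a nonzero $v$ of mass zero, with $\|v\|_*<\infty$, satisfies

$$
W(t)|F_v(it)|\ge y\,\|v\|_*\quad\text{for some }|t|\le k^2,
\tag{13}
$$

where $y\ge e^{-O(k^2)}$. Normalize $v$ and apply (9) to the pair $P_{\pm v}$, using (11) and $2\gamma^2\ge1$. The right-hand side of (9) is $O(k^2\sqrt{\Delta_v})$, so $\log(1/\Delta_v)=O(k^2)$. Inserting this in (9) gives $\Delta_v\ge y/O(k^4)$. We have shown the following.

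**Lemma.** *Let $k\to\infty$, with $\operatorname{tr}C$ bounded and $y\ge e^{-O(k^2)}$. If (13) holds for all nonzero $v\in\mathcal V$, then $\delta_k\ge y/O(k^4)$. If it holds for one nonzero $v$ of finite norm that annihilates the polynomials of degree at most $k$, then $\varepsilon_k\ge y/O(k^4)$.*

## 4 Calculation of the optimal error for comparable kernels

In this section, $c$ is any kernel as above with infinitely many positive eigenvalues and $a_{j+1}/a_j\to1$. The diaphony and the $L_2^*$-discrepancy are examples in every dimension.

Fix $0<\eta<1$. Call a continuous kernel $\tilde c$ *admissible* if its operator satisfies $\eta C\le\tilde C\le C$. Its statistic then satisfies $\eta T_N\le\tilde T_N\le T_N$ for every PDF and every sample.

### 4.1 Rounding the weights

Replace each $a_j$ by the largest integer power of $\eta$ that does not exceed it. The resulting kernel is admissible, since Mercer's series converges absolutely and uniformly. On its spectrum, the polynomial $q(x)=\prod_{j=0}^k(x-\eta^j)$ is bounded by $\eta^{k(k+1)/2}$.

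The assumption on the ratios gives $\log(1/a_j)=o(j)$. So for $|t|\ge1$,

$$
\tilde W(t)\le\prod_{j=1}^{2k+6}(\eta a_j|t|)^{-1/2}=e^{o(k^2)}|t|^{-k-3}.
$$

The integral in (8) is therefore at most $e^{o(k^2)}$, and $\varepsilon_k\le\eta^{k^2/2+o(k^2)}$.

### 4.2 No admissible kernel does better

Let $\tilde c$ be admissible. Its eigenfunctions need not be those of $c$, but the min-max principle gives $\eta a_j\le\tilde a_j\le a_j$.

Fix $0<\theta<1$, and choose $J$ such that $a_{j+1}\ge(1-\theta)a_j$ for $j\ge J$. Then $\tilde a_{j+1}\ge\eta(1-\theta)\tilde a_j$ for these $j$. Put $b_0=\tilde a_J$, and let $b_{l+1}$ be the largest eigenvalue of $\tilde C$ not exceeding $(1-\theta)b_l$. With $\eta_1=\eta(1-\theta)^2$, we obtain

$$
b_{l+1}\ge\eta_1b_l,\qquad b_l\ge\eta a_J\eta_1^{\,l}.
$$

Put $n=k+1$, and let $\mathcal V$ consist of the measures of mass zero on $b_0,\ldots,b_n$. In what follows, the implied constants depend only on $c,\eta,\theta$. Mercer's theorem gives $b_le_l(\omega)^2\le\tilde c(\omega,\omega)\le c(\omega,\omega)$. So (10) can be met with all $\tau_l\ge e^{-O(k)}$.

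For $v\in\mathcal V$ there is a polynomial $p$ of degree at most $n$ such that

$$
F_v(z)=\frac{p(z)}{\prod_{l=0}^n(1-zb_l)},\qquad
v_l=\frac{b_l^n\,p(1/b_l)}{\prod_{j\ne l}(b_l-b_j)} .
$$

Let $Y=\max_{|t|\le1}|p(it)|$. Bernstein's inequality gives $|p|\le(1+\sqrt2)^nY$ on the unit circle. So the coefficients of $p$ are at most $e^{O(k)}Y$ in modulus, and the same holds for the numerator of $v_l$. Since $|b_l-b_j|\ge\theta\max(b_l,b_j)$, the denominator is at least $\theta^nb_0\cdots b_{n-1}$ in modulus. Consequently

$$
\|v\|_*\le e^{O(k)}\eta_1^{-k^2/2}\,Y .
$$

At a point $t$ where $Y$ is attained, $\tilde W(t)|F_v(it)|\ge W(1)\,2^{-(n+1)/2}Y$. The Lemma now gives $\delta_k\ge e^{-O(k)}\eta_1^{k^2/2}$. Since $\theta$ is arbitrary, we may conclude:

**Theorem 1.** *Let $c$ be a continuous positive semi-definite kernel with infinitely many positive eigenvalues and $a_{j+1}/a_j\to1$, and let $0<\eta<1$. Uniformly over the continuous kernels with $\eta C\le\tilde C\le C$,*

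$$
\delta_k\ge\eta^{k^2/2+o(k^2)}\qquad(k\to\infty).
$$

*For the kernel with the eigenvalues rounded down to powers of $\eta$, both $\delta_k$ and $\varepsilon_k$ equal $\eta^{k^2/2+o(k^2)}$.*

## 5 Example: the diaphony

The example of [1] has the kernel

$$
c(\omega,\omega')=\sum_{\vec n\in\mathbb Z^d}\frac{e^{2\pi i\vec n\cdot(\omega-\omega')}}{r(\vec n)^2},\qquad
r(\vec n)=\prod_{l=1}^d\max(1,|n_l|).
$$

Its eigenvalues are $s^{-2}$, $s=1,2,\ldots$, with multiplicities $\rho(s)=\#\{\vec n:r(\vec n)=s\}$. In particular, $\operatorname{tr}C^j=(1+2\zeta(2j))^d$. The eigenfunctions are complete, so $\nu_P$ has no mass at $0$.

We write $v_s$ for the mass of a measure $v$ at $s^{-2}$. In section 3 we take $e_s=\sqrt2\cos(2\pi sx)$, with $x$ the first coordinate, and $\tau_s=1/(8s^2)$. Then (10) holds, and

$$
\|v\|_*=64\sup_s s^4|v_s| .
$$

### 5.1 A fixed number of parameters

**Two moments.** Consider the polynomial $x(x-\frac14)(x-\frac{274}{279})$. It increases from $0$ to $\frac5{372}$ on $[0,\frac19]$, vanishes at $\frac14$, and equals $\frac5{372}$ at $1$. Subtracting $\frac5{744}$ gives a monic cubic $q$ with three real zeros and $|q|\le\frac5{744}$ on the spectrum.

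For $d\ge2$ we have $\rho(1)\ge9$ and $\rho(2)\ge12$, so $W(t)\le(1+t^2)^{-9/4}(1+t^2/16)^{-3}$. Since $t^2(1+t^2)^{-3/2}\le2/(3\sqrt3)$, (8) gives

$$
\varepsilon_2\le\frac1{4\pi}\cdot\frac5{744}\cdot\frac2{3\sqrt3}\cdot\frac{3\pi}2=\frac5{2976\sqrt3}<10^{-3}.
\tag{14}
$$

**Upper bound for large $d$.** Put $\beta=1+\pi^4/45$ and $\sigma^2=\frac12\operatorname{tr}C^2=\beta^d/2$. For $0\le a\le1$, concavity gives $\log(1+a^2t^2)\ge a^2\log(1+t^2)$. Hence

$$
W(t/\sigma)\le(1+t^2/\sigma^2)^{-\sigma^2/2}.
\tag{15}
$$

The right-hand side decreases to $e^{-t^2/2}$ as $\sigma\to\infty$. For large $d$ it therefore provides an integrable majorant, also after multiplication by any fixed polynomial. By (8) and dominated convergence,

$$
\limsup_{d\to\infty}\sigma^{k+1}\varepsilon_k\le\frac1{4\pi}\sup_s|q(s^{-2})|\int_{\mathbb R}|t|^ke^{-t^2/2}dt .
$$

The choice $q=x^{k+1}$ gives $\varepsilon_k=O(\sigma^{-k-1})$. The cubic above gives

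$$
\limsup_{d\to\infty}\sigma^3\varepsilon_2\le\frac5{1488\sqrt{2\pi}} .
\tag{16}
$$

**Lower bound.** Let $\mathcal V$ consist of the measures of mass zero on $\{s^{-2}:s\le k+2\}$. This normed space does not depend on $d$. For $v\in\mathcal V$,

$$
F_v(z)=\frac{p_v(z)}{\prod_{s\le k+2}(1-z/s^2)},\qquad \deg p_v\le k+1,\quad p_v(0)=0,
$$

and $v\mapsto p_v$ is linear and injective. For each fixed $d$, compactness of the unit sphere, (9) and (12) show that $\delta_k>0$.

Take any sequence of unit vectors $v$, along any sequence $d\to\infty$. Let $\kappa$ be the largest modulus of a coefficient of $p_v(z/\sigma)$. Then $\kappa\sigma^{k+1}$ is bounded away from zero. Along a subsequence, $p_v(z/\sigma)/\kappa$ converges to a nonzero polynomial $p_\infty$ with $p_\infty(0)=0$.

We have $F_\nu(it/\sigma)\to1$ uniformly over probability measures $\nu$ on $[0,1]$. Since all $a_j\le1$, we also have $\phi(t/\sigma)e^{-it\operatorname{tr}C/(2\sigma)}\to e^{-t^2/2}$. So (4) and (11) give

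$$
e^{-it\operatorname{tr}C/(2\sigma)}\,\frac{\phi_{P_v}(t/\sigma)-\phi_{P_{-v}}(t/\sigma)}{\kappa t}\ \longrightarrow\ -\gamma^2e^{-t^2/2}\,\frac{p_\infty(it)}t .
$$

By (5) and (15), the convergence holds in $L^1$. The inverse Fourier transforms therefore converge uniformly, and $\Delta_v/\kappa$ has a positive limit along the subsequence. Thus $\sigma^{k+1}\Delta_v$ cannot tend to zero. By (12), $\sigma^{k+1}\delta_k$ is bounded away from zero.

**The rescaling formula.** The formula of [1] takes the TD of the uniform PDF, and shifts and scales it to the correct expectation value and variance. Its error is the supremum distance between the two standardized distribution functions.

By interlacing, the variance $\sigma_P^2$ of $X$ lies in $[\sigma^2-\frac12,\sigma^2]$. The standardized characteristic function $\chi_P$ satisfies

$$
\log\chi_P(t)=-\frac{t^2}2+\sum_jg(\lambda_jt/\sigma_P),\qquad g(0)=0,\quad g'(x)=\frac{-ix^2}{2(1-ix)} .
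$$

Replacing $\sigma_P$ by $\sigma$ changes the sum by $O(|t|^3\sigma^{-5}\operatorname{tr}C^3)=|t|^3\,o(\sigma^{-3})$, uniformly in $P$. The uniform PDF has the eigenvalues $a_{j+1}$. With $I_P=\bigcup_j[a_{j+1},\lambda_j]\subset[0,1]$, we therefore find

$$
\sigma^3\big(\log\chi_P(t)-\log\chi_{\rm unif}(t)\big)=\frac{(it)^3}6\int_{I_P}\frac{3x^2\,dx}{1-ixt/\sigma}+|t|^3\,o(1).
$$

The bound (15) holds for $|\chi_P|$ with $\sigma_P$ in place of $\sigma$. Dominated convergence and Fourier inversion then show that, uniformly in $P$, the error is

$$
\sigma^{-3}\Big(\frac1{6\sqrt{2\pi}}\int_{I_P}3x^2\,dx+o(1)\Big).
$$

The integral is at most 1. The length of $I_P$ is $1-\langle\sqrt P,C\sqrt P\rangle$. If $P$ concentrates at a point, then $\sqrt P\to0$ weakly, and this length tends to 1 because $C$ is compact. So the supremum of the integral is 1 for every $d$. The constant $1/(6\sqrt{2\pi})$ is $49.6$ times the one in (16). Collecting the results, we have:

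**Theorem 2.** *Consider the diaphony, and let $\beta=1+\pi^4/45$.*

*(a) For every $k\ge1$ there are constants $K_k,K_k'>0$ such that, for all $d\ge1$,*

$$
K_k'\,\beta^{-(k+1)d/2}\le\delta_k\le\varepsilon_k\le K_k\,\beta^{-(k+1)d/2}.
$$

*(b) For all $d\ge2$, $\varepsilon_2<10^{-3}$.*

*(c) As $d\to\infty$, the worst-case error of the rescaling formula is asymptotic to $\beta^{-3d/2}/(3\sqrt\pi)$. It exceeds $49\,\varepsilon_2$ for large $d$.*

### 5.2 Decay of the characteristic function

From now on $d$ is fixed and $k\to\infty$. We define $L$ as in (1), so that $L=1$ for $d=1$, and put

$$
\xi(t)=\pi\sqrt{|t|/2}.
$$

If $w^2=it$, then $\xi(t)=|\operatorname{Im}\pi w|$.

The elementary estimate for the sum of the $d$-fold divisor function gives

$$
\mathcal N(x)=\sum_{s\le x}\rho(s)\sim\frac{2^dx(\log x)^{d-1}}{(d-1)!},
$$

since the vectors $\vec n$ with a zero component contribute only to lower order. By partial integration and dominated convergence, with $\int_0^\infty(1+x^4)^{-1}dx=\pi/(2\sqrt2)$,

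$$
-\log W(t)=\int_0^\infty\frac{\mathcal N(x\sqrt{|t|})}{x(1+x^4)}\,dx\sim\xi(t)\,\frac{(\log|t|)^{d-1}}{(d-1)!}\qquad(|t|\to\infty).
\tag{17}
$$

Fix $0<\theta<\frac12$. Uniformly in $t$, we then have

$$
(1+t^2)^2W(t)\le e^{o(k)}e^{-(1-\theta)L\xi(t)}\qquad(t\in\mathbb R),
\tag{18}
$$

$$
W(t)\ge e^{-o(k)}e^{-(1+\theta)L\xi(t)}\qquad(|t|\le k^2).
\tag{19}
$$

To see (18), take $\theta'>0$ with $(1-\theta')^{d-1}>1-\theta/2$ and $\theta'<1$. For $|t|\le k^{2-2\theta'}$ we have $L\xi(t)=o(k)$, and for larger $|t|$ we use (17). To see (19), notice that $-\log W(t)=o(k)$ for $|t|\le k$, and use (17) for $k<|t|\le k^2$.

We will need the Chebyshev polynomials for the weights in (18) and (19). The result we use is due to Mhaskar and Saff [12]; see also [13, Chapters III and IV]. For polynomials $q$ of degree at most $n$, the supremum of $|q(x)|e^{-n\varpi\sqrt{|x|}}$ over $\mathbb R$ is attained in $[-1,1]$. Its minimum over monic $q$ of degree $n$ is $e^{o(n)}(2e^2)^{-n}$.

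After scaling, for any $\Lambda>0$,

$$
\mu_n=\min_{q\ \text{monic of degree }n}\ \sup_t|q(t)|e^{-\Lambda\xi(t)}=e^{o(n)}\Big(\frac{D_n}{2e^2}\Big)^n,\qquad
D_n=2\Big(\frac{\varpi n}{\pi\Lambda}\Big)^2,
\tag{20}
$$

where $o(n)$ does not depend on $\Lambda$. By Chebyshev's alternation theorem, the minimizer $q_n$ is unique, and $q_ne^{-\Lambda\xi}$ takes the values $\pm\mu_n$ alternately at $n+1$ points of $[-D_n,D_n]$. So $q_n$ has $n$ simple real zeros. By uniqueness, they lie symmetrically about $0$.

### 5.3 Upper bounds for many parameters

Let $v$ be a measure on $\{s^{-2}\}$, of total variation at most 2, with $F_v(z)=O(z^n)$ for some $n\ge1$. Direct integration gives

$$
\frac{\sin\pi w}{\pi w}\,\frac1{1-w^2/s^2}=\int_0^1\big(1-(-1)^s\cos\pi sx\big)\cos\pi wx\,dx .
$$

Since $v$ has mass zero, it follows that

$$
\frac{\sin\pi w}{\pi w}\,F_v(w^2)=\int_0^1f(x)\cos\pi wx\,dx,\qquad
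f(x)=-\sum_s(-1)^sv_s\cos\pi sx,
\tag{21}
$$

with $|f|\le2$. The left-hand side is $O(w^{2n})$, so $f$ is orthogonal to the even polynomials of degree less than $2n$. We may therefore drop the terms of degree less than $2n$ from the Chebyshev series of $\cos\pi wx$ on $[-1,1]$.

Let $R\ge2$. The coefficient of degree $l$ in this series is at most $2R^{-l}$ times the maximum of $|\cos\pi wx|$ on the ellipse with semi-axes $(R\pm R^{-1})/2$. For $w^2=it$, we have on this ellipse

$$
|\operatorname{Im}\pi wx|\le\xi(t)\big(|\operatorname{Re}x|+|\operatorname{Im}x|\big)\le M\xi(t),\qquad M^2=\tfrac12(R^2+R^{-2}).
$$

So (21) is at most $KR^{-2n}e^{M\xi(t)}$ in modulus. Since $|\sin\pi w|\ge\sinh\xi(t)$, we get

$$
|F_v(it)|\le K\sqrt{1+|t|}\;\Theta(M)^n\,e^{(M-1)\xi(t)},\qquad
\Theta(M)=R^{-2}=M^2-\sqrt{M^4-1}.
\tag{22}
$$

This holds in particular for every $M\ge\frac32$.

Now use $M-1\le R/\sqrt2$, and choose $R=4n/(\pi\sqrt{|t|})$. This gives

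$$
|F_v(it)|\le K\sqrt{1+|t|}\;|t|^n\Big(\frac{\pi e}{4n}\Big)^{2n}.
\tag{23}
$$

If this $R$ is less than 2, then (23) follows from $|F_v(it)|\le2$.

**Moments.** Take $n=k+1$ and $M=1+(1-\theta)L$. Then (7), (18) and (22) give

$$
\varepsilon_k\le e^{o(k)}\,\Theta\big(1+(1-\theta)L\big)^k .
\tag{24}
$$

**A better summary.** Take $\Lambda=(1-\theta)L$ in (20), and let $t_1,\ldots,t_k$ be the zeros of $q_k$. Let $S(P)$ consist of the real and imaginary parts of

$$
F_{\nu_P}(it_j)=\big\langle\sqrt P,(1-it_jC)^{-1}\sqrt P\big\rangle\qquad(t_j>0).
$$

These are at most $k$ numbers. Suppose that $S(P_1)=S(P_2)$, and put $v=\nu_{P_1}-\nu_{P_2}$. By symmetry and $F_v(0)=0$, we have $F_v(it_j)=0$ for all $j$.

Put $p(z)=\prod_j(z-it_j)$ and $v^\sharp_s=v_ss^{2k}/p(s^2)$, so that $|v^\sharp_s|\le|v_s|$. If $r_j$ is the residue of $z^k/p(z)$ at $it_j$, then

$$
\frac{z^k}{p(z)(1-zx)}=\frac{x^{-k}}{p(1/x)}\,\frac1{1-zx}+\sum_j\frac{r_j}{z-it_j}\,\frac1{1-it_jx}.
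$$

The last sum disappears on integration against $v$. Hence $F_{v^\sharp}(z)=z^kF_v(z)/p(z)$, which is $O(z^k)$ at $0$. Applying (23) to $v^\sharp$ with $n=k$, we obtain

$$
|F_v(it)|\le K\sqrt{1+|t|}\;|q_k(t)|\Big(\frac{\pi e}{4k}\Big)^{2k}.
$$

With (7), (18) and (20), this gives

$$
\delta_k\le e^{o(k)}\Big(\frac{\varpi}{4(1-\theta)L}\Big)^{2k}.
\tag{25}
$$

### 5.4 Matching lower bounds

Put $n=k+1$ and $m=2n+4$. With the Bessel function $J_m$, define

$$
B(w)=\Big(\frac{s_0}w\Big)^mJ_m(\pi w),\qquad s_0=\frac2\pi(m!)^{1/m}\sim\frac{4k}{\pi e}.
$$

This is an even entire function with $B(0)=1$. We use three standard facts [14, §§10.14, 10.21]:

- $|J_m(x)|\le e^{|\operatorname{Im}x|}$ for complex $x$.
- $|B|\le1$ on the real axis.
- $B(w)=\prod_l(1-w^2/w_l^2)$ with real $w_l$. In particular, $|B(w)|\ge1$ if $w^2$ is imaginary.

Let $p$ be a real polynomial of degree at most $n$ with $p(0)=0$. The function $\pi w\,p(w^2)B(w)/\sin\pi w$ is meromorphic in $z=w^2$ and vanishes at $0$. It is $O(|z|^{-3/2})$ on the circles $|z|=(l+\frac12)^2$, so it equals the sum of its principal parts:

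$$
\frac{\pi w}{\sin\pi w}\,p(w^2)B(w)=F_v(w^2),\qquad v_s=2(-1)^{s+1}p(s^2)B(s).
\tag{26}
$$

These measures $v$ have mass zero and form a space $\mathcal V$ of dimension $k+1$. Since $|\sin\pi w|\le|\pi w|e^{|\operatorname{Im}\pi w|}$,

$$
|F_v(it)|\ge|p(it)|\,|B(\sqrt{it}\,)|\,e^{-\xi(t)}\ge|p(it)|\,e^{-\xi(t)} .
\tag{27}
$$

Furthermore, $|B(s)|\le\min(1,(s_0/s)^m)$. Treating $s\le s_0$ and $s>s_0$ separately, we find for $Y,D\ge0$ that

$$
|p(x)|\le Y(x+D)^n\ \text{ for all }x\ge0\quad\Longrightarrow\quad\|v\|_*\le128\,Ys_0^4(s_0^2+D)^n .
\tag{28}
$$

**Arbitrary summaries.** Take $\Lambda=1+(1+\theta)L$ in (20). Then $D_n\le k^2$ for large $k$. Let $x_0,\ldots,x_n\in[-D_n,D_n]$ be alternation points of $q_n$. Comparing the leading coefficients in Lagrange's formula for $q_n$ gives

$$
\sum_{l=0}^n\frac{e^{\Lambda\xi(x_l)}}{\prod_{j\ne l}|x_l-x_j|}=\frac1{\mu_n}.
$$

Given a nonzero $v\in\mathcal V$, normalize it so that $\max_l|p(ix_l)|e^{-\Lambda\xi(x_l)}=1$. Lagrange's formula for $p$ at the nodes $ix_l$ then gives

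$$
|p(z)|\le(|z|+D_n)^n/\mu_n .
$$

At a point $t=x_l$ where the maximum is attained, (19) and (27) give $W(t)|F_v(it)|\ge e^{-o(k)}$. By (28), (20) and the Lemma,

$$
\delta_k\ge e^{-o(k)}\Big(\frac{D_n}{2e^2(s_0^2+D_n)}\Big)^n .
\tag{29}
$$

For $d\ge2$ we have $D_n=o(s_0^2)$. The fraction is then asymptotic to $\varpi^2/(16(1+\theta)^2L^2)$, which matches (25) as $\theta\to0$. For $d=1$, letting $k\to\infty$ and then $\theta\to0$, the fraction tends to $\varpi^2/(64+2e^2\varpi^2)=0.0415\ldots$

**Moments.** Take $p(z)=z^n$. By (26), $v$ annihilates the polynomials of degree at most $k$. By (28), $\|v\|_*\le128\,s_0^m$.

For $d\ge2$, choose $t=8n^2/(\pi L)^2$. Then $\xi(t)=2n/L=o(k)$ and $t/s_0^2\sim e^2/(2L^2)$. From (19), (27) and the Lemma,

$$
\varepsilon_k\ge e^{-o(k)}\Big(\frac{e^{-2\theta}}{2L^2}\Big)^n .
\tag{30}
$$

This matches (24) as $\theta\to0$, because $\Theta(M)\sim1/(2M^2)$ for large $M$.

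For $d=1$ we keep the Bessel factor in (27). For $0<t\le k^2$, this gives

$$
\frac{W(t)|F_v(it)|}{\|v\|_*}\ge e^{-o(k)}\,t^{-2}\,|J_m(\pi\sqrt{it}\,)|\,e^{-(2+\theta)\xi(t)}.
$$

For fixed $x$ in the open first quadrant, the large-order expansion of the modified Bessel function $I_m(-imx)$ [14, §10.41] gives

$$
|J_m(mx)|^{1/m}\to\Big|\frac{x\,e^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\Big| .
$$

Choose $\pi^2t=8m^2/15$, so that $t<k^2$ for large $k$. Then $\pi\sqrt{it}=mx$, with

$$
x^2=\frac{8i}{15},\qquad \sqrt{1-x^2}=\frac{4-i}{\sqrt{15}},\qquad 2\xi(t)=\frac{4m}{\sqrt{15}} .
$$

The factor $e^{-2\xi(t)}$ cancels the exponential in the Bessel asymptotics. What remains is

$$
\Big|\frac x{1+\sqrt{1-x^2}}\Big|^2=\frac8{(4+\sqrt{15})^2+1}=4-\sqrt{15}.
$$

Since $m\sim2k$, the Lemma and the limit $\theta\to0$ give $\liminf\varepsilon_k^{1/k}\ge4-\sqrt{15}$. This equals $\Theta(2)$, and so matches (24). We arrive at the main result.

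**Theorem 3.** *Consider the diaphony in a fixed dimension $d$, and let $k\to\infty$.*

*(a) If $d\ge2$, then*

$$
\varepsilon_k^{1/k}\sim\frac12\Big(\frac{(d-1)!}{(2\log k)^{d-1}}\Big)^2,\qquad
\delta_k^{1/k}\sim\frac{\varpi^2}{16}\Big(\frac{(d-1)!}{(2\log k)^{d-1}}\Big)^2 .
$$

*In particular, $(\delta_k/\varepsilon_k)^{1/k}\to\varpi^2/8=0.859\ldots$*

*(b) If $d=1$, then $\varepsilon_k^{1/k}\to4-\sqrt{15}$ and $\liminf\delta_k^{1/k}>1/25$.*

## 6 Conclusion

We have seen that, for the statistic of [1] based on the diaphony, the expectation value and the variance fix every asymptotic $p$-value to within $10^{-3}$ when $d\ge2$. For large $d$, no two continuous functionals of the PDF do better by more than a constant factor.

Higher accuracy requires more numbers. To reach an error $\epsilon\to0$, the smallest size of a summary is of order $\log(1/\epsilon)$ for $d=1$. For fixed $d\ge2$ it is asymptotic to

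$$
\frac{\log(1/\epsilon)}{2(d-1)\log\log\log(1/\epsilon)} .
$$

Rounding the weights to powers of $\eta$ reduces it to $(1+o(1))\sqrt{2\log(1/\epsilon)/\log(1/\eta)}$, and this is the minimum over all admissible kernels. All the lower bounds on $\varepsilon_k$ and $\delta_k$ already hold for continuous PDFs with values between $1/4$ and $4$. We have not determined the exact exponential rate of $\delta_k$ for $d=1$, nor the best constants in Theorem 2(a).
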